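# Limits of Closed-Form Solutions to the Infrastructure Network Protection and Recovery Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infrastructure network can be kept connected by building redundant links or by repairing it after an attack. Chen, Touati and Zhu combined these options in a three-stage game and gave explicit formulas for its subgame perfect equilibrium (SPE). We show that no formula of that kind solves the game for all parameters, even asymptotically. Every formula built from rational constants, arithmetic, floors and case distinctions misses the designer's equilibrium payoff by a positive constant, depending on the formula, on arbitrarily large networks. So does every floor-free formula with real constants, exponentials and logarithms.

The proof finds a logarithmic term in the equilibrium payoff, with its exact coefficient. This expansion holds when the attack comes in the second half of the horizon, the ratio of building cost to removal cost tends to a limit in $(1,2)$, and the repair capacity on $n$ nodes is about $j$ links short of a full rebuild, with $\ln n\ll j\ll n$. The main step is a sharp Moore bound for many cycles. For such $j$ and a fixed integer $d\ge3$, every graph of average degree $d$ has a set of at most $j$ links with $(1-o(1))\,j/\log_{d-1}(n/j)$ independent cycles, and the constant is best possible.

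## 1 Introduction

An operator who repairs damage needs less redundancy than one who does not. However, repair is a credible threat only while it costs less than the service it restores. An adversary may therefore try to break the network into so many pieces that the operator abandons it, and the initial design has to make this unprofitable.

Chen, Touati and Zhu [1, 2] model this interaction as a game of protection, attack and recovery. They express its SPE through finitely many cases involving floors and ceilings of the parameters. It is natural to ask how far such a description can be taken. Could a longer list of cases, or a richer supply of functions, cover all parameters?

We show that it cannot, for two broad classes of formulas. The first contains the formulas of [1]. The second has no floors, but allows real constants, exponentials, logarithms, implicit equations and optimization over real variables. No formula in either class gives the designer's payoff with an error that tends to zero as the network grows (Theorem 4.5).

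The obstruction appears when the designer is willing to rebuild almost the whole network. Suppose that she will add at most $n-2-j$ links after an attack, where $\ln n\ll j\ll n$. Suppose also that the attack time is at least $1/2$ and that the ratio $c_D/c_A$ of building cost to removal cost tends to $x\in(1,2)$. We prove that every equilibrium network has

$$\frac{T}{c_A}+j+\bigl(\ln\beta(x)+o(1)\bigr)\frac{j}{\ln(n/j)}$$

links (Theorem 4.1). Here $T$ is the time left after recovery, and $\beta(x)$ is the infimum of the growth rates of non-backtracking walks in graphs with at least $x$ links per node. Formulas of the first class cannot produce the logarithm. Formulas of the second class cannot produce $\beta$, which meets the curve $8^{1-1/x}$ in an infinite discrete set. The expansion also corrects [1], which predicts that the designer gives up in this range.

***Related Works:*** Network design against an adversary, without recovery, is studied in [3, 4]. The number of links needed to split a graph into a given number of components was introduced by Boesch and Chen [5]. The journal version [2] of [1] adds resilience planning and attack timing, and again gives the SPE in explicit form.

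Our graph problem extends the Moore bound. Alon, Hoory and Linial [6] showed that average degree $d>2$ forces a cycle of length at most $(2+o(1))\log_{d-1}n$. Hsieh, McKenzie, Mohanty and Paredes [7] replaced $d-1$ by the non-backtracking growth rate $\rho$, and found a bicycle of size at most $(3+o(1))\log_\rho n$. For fixed integer $d$ and many cycles, we lower the cost per independent cycle to $(1+o(1))\log_{d-1}(n/j)$ and prove this optimal. Janzer, Sudakov and Tomon [8] find nearly smallest subgraphs of fixed average degree $s>2$ when $d$ is large. Our range is complementary: $d$ is fixed and $s\to2$.

Several tools are borrowed. Lemma 3.2 is an integer-length version of the minimal entropy theorem for metric graphs [9, 10], proved by a weighted Ihara–Bass computation. Eisner and Hoory [11] study a related equality case. We use random lifts [12] with Erdős's deletion method, and random landmarks as in [13]. Eliminating floors on highly divisible inputs is an idea of Mansour, Schieber and Tiwari [14].

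***Organization of the Paper:*** Section 2 recalls the game. Section 3 relates attacks to cycles and studies $\beta$. Section 4 derives the equilibrium expansion and the impossibility theorem. Section 5 gives examples, and Section 6 concludes.

## 2 Dynamic Game Formulation

We use the model of [1]. Networks are simple graphs on $n$ nodes, the horizon is $[0,1]$, and all moves are observed.

- At time $0$, the designer $D$ builds a set $\mathcal E_1$ of links.
- At time $\tau$, the adversary $A$ removes a set $\mathcal E_A\subseteq\mathcal E_1$.
- At time $\tau+\tau_R$, the designer builds a set $\mathcal E_2$.

A link costs $c_D$ to build and $c_A$ to remove. Put $T=1-\tau-\tau_R$. The numbers $\tau,\tau_R,T,c_A,c_D$ are positive. Let $I_1,I_2,I_3\in\{0,1\}$ indicate whether the network is connected after each move. The payoffs are

$$U_D=\tau I_1+\tau_RI_2+TI_3-c_D(|\mathcal E_1|+|\mathcal E_2|),$$
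$$U_A=\tau(1-I_1)+\tau_R(1-I_2)+T(1-I_3)-c_A|\mathcal E_A|.$$

We consider SPEs in pure strategies. As in [1], the designer does not heal when she is indifferent. Other ties may be broken arbitrarily. Table 1 numbers the possible outcomes as in [1].

| Situation | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $(I_1,I_2,I_3)$ | $(1,1,1)$ | $(1,0,1)$ | $(1,0,0)$ | $(0,0,1)$ | $(0,0,0)$ |

*Table 1: The five possible outcomes.*

Asymptotic statements refer to sequences with $n\to\infty$, and $a\ll b$ means $a/b\to0$.

## 3 Game Analysis

At the last stage, $D$ heals a network with $c\ge2$ components exactly when $(c-1)c_D<T$. Define

$$k=\lceil T/c_D\rceil-1,\qquad j=n-k-2.$$

Call an attack *fatal* if it leaves at least $k+2$ components. These are the attacks that disconnect the network and are not healed.

For a set $H$ of links, let $\operatorname{rk}(H)$ be the size of a largest forest in $H$. Let $\nu(H)=|H|-\operatorname{rk}(H)$. This is the number of independent cycles of $H$, that is, the dimension of its cycle space over $\mathbb F_2$. It is monotone, and superadditive on disjoint sets. Put

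$$\nu_j(G)=\max\{\nu(H):H\subseteq E(G),\ \operatorname{rk}(H)\le j\}.$$

**Lemma 3.1.** *If $G$ is connected with $m$ links and $0\le j\le n-2$, then a smallest fatal attack has size $\phi(G)=m-j-\nu_j(G)$.*

*Proof.* The surviving set $H$ leaves $n-\operatorname{rk}(H)$ components. So the attack is fatal exactly when $\operatorname{rk}(H)\le j$, and then $|H|\le j+\nu_j(G)$. For equality, take a set attaining $\nu_j(G)$ and add rank-increasing links until its rank is $j$. ∎

Thus $D$ wants small sets of links to contain few cycles. We now introduce the quantity that measures how well she can achieve this.

An *arc* is an oriented link. A walk is *non-backtracking* (NB) if no arc is followed by its reverse. Let $W_t(G)$ count the NB walks with $t$ links, and let $\rho(G)=\lim_tW_t(G)^{1/t}$. This is the spectral radius of the non-backtracking matrix, and it does not increase when we pass to a subgraph. The *density* of a graph is its number of links per node. For $x>1$, define the nondecreasing function

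$$\beta(x)=\inf\{\rho(G):G\text{ is a finite graph of density at least }x\}.$$

**Lemma 3.2.** *Let $x>1$ and $\Lambda=\frac{x}{3(x-1)}$.*

1. *$\beta(x)\ge2x-1$, with equality if $2x$ is an integer.*
2. *$\beta(x)\ge2^{1/\Lambda}=8^{1-1/x}$, with equality if and only if $x=\frac{3L}{3L-1}$ for an integer $L\ge1$.*
3. *Suppose $x=\frac{s}{s-1}$ for an integer $s\ge3$. Write $s=L_1+L_2+L_3$ with integers that differ by at most one. Then $\beta(x)$ is the root $b>1$ of $\sum_i(1+b^{L_i})^{-1}=1$.*

Part 1 is known [6].

*Proof.* Let $G$ contain a cycle. Suppose it is obtained from a multigraph on $N$ nodes by replacing each edge $e$ with a path of length $\ell_e\ge1$. Fix $b>\rho(G)\ge1$ and put $w_e=b^{-\ell_e}$.

For an arc $a$ of the multigraph, let $y_a$ be the sum of $b^{-\text{length}}$ over its NB walks that start with $a$, with length measured in $G$. This sum is finite. Put $Y_v=1+\sum_{a\text{ leaves }v}y_a$. If $a$ runs along $e$ from $u$ to $v$ and $\bar a$ is its reverse, then

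$$y_a=w_e(Y_v-y_{\bar a}),\qquad y_{\bar a}=w_e(Y_u-y_a).$$

Hence $y_a=(w_eY_v-w_e^2Y_u)/(1-w_e^2)$, and

$$N>\sum_v\frac{Y_v-1}{Y_v}=\sum_{e=uv}\frac{w_e(Y_v/Y_u+Y_u/Y_v)-2w_e^2}{1-w_e^2}\ge\sum_e\frac{2}{1+b^{\ell_e}}.\tag{1}$$

Taking $G$ itself as the multigraph gives the inequality in part 1. If $2x$ is an integer, $K_{2x+1}$ attains it.

Next take any graph of density at least $x$, and pass to a minimal subgraph $G$ with this property. Say $G$ has $n'$ nodes and $m'=n'+g$ links. It is connected, has minimum degree at least two, and has $g\ge1$. So it is a subdivision of a multigraph with minimum degree at least three. If this multigraph has $N$ nodes and $E$ edges, then $E-N=g$ and $E\le3g$.

Append $3g-E$ zeros to the list of lengths $\ell_e$. The resulting $3g$ integers have mean $m'/(3g)\le\Lambda$. Write $f_b(t)=1/(1+b^t)$. By (1), the sum of $2f_b$ over the list is less than $N+3g-E=2g$. So the mean of $f_b$ is less than $1/3$.

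The function $f_b$ is decreasing and strictly convex on $[0,\infty)$. Let $\hat f_b$ be its piecewise linear interpolation at the integers. Jensen's inequality gives $\hat f_b(\Lambda)<1/3$. This holds for every $b>\beta(x)$, so

$$f_{\beta(x)}(\Lambda)\le\hat f_{\beta(x)}(\Lambda)\le1/3.\tag{2}$$

The first inequality is strict unless $\Lambda$ is an integer. This proves the bound in part 2 and the necessity of its equality condition.

In part 3 we have $\Lambda=s/3$ and $3\hat f_b(\Lambda)=\sum_if_b(L_i)$. So (2) shows that $\beta(x)$ is at least the stated root $b$. For the converse, subdivide the three perfect matchings of $K_4$ into paths of lengths $L_1,L_2,L_3$. This graph has $2s$ links and $2s-2$ nodes. Along each directed path of class $i$, give the successive arcs the weights $b^pf_b(L_i)$ for $p=0,\dots,L_i-1$. Since

$$b^{L_i}f_b(L_i)=1-f_b(L_i)=\sum_{i'\ne i}f_b(L_{i'}),$$

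these weights form a positive eigenvector of the non-backtracking matrix with eigenvalue $b$. Hence $\rho=b$, proving part 3. The case $s=3L$ completes part 2. ∎

**Lemma 3.3.** *The function $\beta$ is continuous on $(1,\infty)$.*

*Proof.* Let $b>\beta(x)$ and $0<\theta<1/b$. Lemma 3.2 gives $\theta x<1$. We show that

$$\beta(x')\le b':=\frac{b}{1-b\theta}\qquad\text{whenever }1<x'<x_\theta:=\frac{(1-\theta)x}{1-\theta x}.\tag{3}$$

Since $x_\theta>x$, letting $\theta\to0$ and $b\downarrow\beta(x)$ gives right continuity. For left continuity, fix $b>\beta(x-)$ and a small $\theta$. Apply (3) at a point $y<x$ so close to $x$ that $y_\theta>x$. This gives $\beta(x)\le b/(1-b\theta)$, and hence $\beta(x)\le\beta(x-)$.

To prove (3), fix a small $\eta>0$ and a graph $B$ of density at least $x$ with $\rho(B)<b$. Let $R$ and $t$ be large integers. Every finite graph has finite covers of arbitrarily large girth. Take a cover $G$ of $B$ with girth greater than $(R+1)t$, and say it has $n'$ nodes and $m'$ links. Then $W_s(G)\le Cn'b^s$ for all $s$, where $C$ depends only on $B$ and $b$.

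Mark each link independently with probability $\theta$. Contract every component of marked links that has at most $R$ links. By the girth condition, these components are trees and the resulting graph $G'$ is simple.

Degrees in $G$ are bounded in terms of $B$. So a marked link that is not contracted starts a marked path of length $s(R)$, where $s(R)\to\infty$ with $R$. The expected number of such links is at most $Cn'(b\theta)^{s(R)}$. Fix $R$, independently of $t$, to make this at most $\eta n'/4$.

An NB walk with $t$ links in $G'$ expands to an NB walk with $s\le(R+1)t$ links in $G$. The latter is a path, and its $s-t$ additional links are marked. Therefore

$$\mathbb E\,W_t(G')\le\sum_{s\ge t}Cn'b^s\binom st\theta^{s-t}=\frac{Cn'}{1-b\theta}(b')^t.$$

By the Markov and Chebyshev inequalities, for large $t$ some outcome contracts at least $\theta m'-2\eta n'$ links and has $W_t(G')\le C'n'(b')^t$. Here $C'=2C/(1-b\theta)$.

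Delete every link of $G'$ that starts more than $C'(b')^t/\eta$ NB walks of length $t$. There are at most $\eta n'$ such links. The remaining graph has density at least $(1-\theta)x/(1-\theta x+2\eta)$, which exceeds $x'$ for small $\eta$. Cutting long walks into pieces of length $t$ that overlap in one arc shows that its growth rate is at most $(C'(b')^t/\eta)^{1/(t-1)}$. Let $t\to\infty$. ∎

## 4 SPE Analysis of the Game

We work in Regime 2 of [1], where $T<(n-1)c_D$. We first analyze the game near the boundary of this regime, and then deduce the impossibility theorem.

### 4.1 Nearly Full Recovery: $\ln n\ll j\ll n$

Throughout this subsection, $\ln n\ll j\ll n$. Write

$$\lambda=\ln(n/j),\qquad\sigma=j/\lambda.$$

Both quantities tend to infinity.

**Theorem 4.1.** *Consider a sequence of games with $\tau\ge1/2$, $c_D/c_A\to x\in(1,2)$ and $\ln n\ll j\ll n$. For large $n$, every SPE is in Situation 1 or 2. Moreover,*

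$$|\mathcal E_1|=\frac T{c_A}+j+\bigl(\ln\beta(x)+o(1)\bigr)\sigma,$$
$$U_D=1-\tau_R-c_D\Bigl[\frac T{c_A}+j+\bigl(\ln\beta(x)+o(1)\bigr)\sigma\Bigr].$$

The theorem follows from two lemmas about graphs. The first gives an attack on every network, and the second gives a matching design.

**Lemma 4.2.** *Fix $x>1$. Every graph $G$ with $n$ nodes and at least $(x-o(1))n$ links has a set $H$ of at most $j$ links with $\nu(H)\ge(\ln\beta(x)-o(1))\sigma$.*

*Proof.* Joining components by bridges creates no cycle, so we may assume that $G$ is connected. Fix $y\in(1,x)$ and an integer $h\ge2$. Put

$$b=\beta(y)>1,\qquad\eta=(x-y)/2,\qquad K=\lceil4h/\eta\rceil,$$
$$M=\lambda^2n/j,\qquad r=\lceil\log_bM\rceil+2K+1,\qquad\ell=r+2K.$$

Then $\ell=(1+o(1))\lambda/\ln b$ and $\ell\ll j$. It suffices to find $H$ with

$$|H|\le j,\qquad\nu(H)\ge(1-1/h-o(1))\,j/\ell.\tag{4}$$

Indeed, we can then let $h\to\infty$ and $y\uparrow x$, using Lemma 3.3.

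*Step 1: remove small sets with many cycles.* A *block* is either a cycle of length at most $\ell$, or a set $X$ of at most $h\ell$ links with $\nu(X)\ge h-1$. Every block $X$ has $\nu(X)\ge(1-1/h)|X|/\ell$.

Remove the links of blocks, one block at a time, until no block remains or more than $j-h\ell$ links have been removed. In the second case, the removed set satisfies (4) by superadditivity. So assume that the remaining graph $G'$ has no block. It has at least $(x-o(1))n$ links and at most $j+1$ components.

In $G'$, every NB walk of length at most $\ell$ is a path. Also, any two nodes are joined by fewer than $2^h$ such paths. Otherwise $h$ of these paths, $P_1,\dots,P_h$, would be linearly independent over $\mathbb F_2$. The sums $P_1+P_i$ for $i\ge2$ would be independent elements of the cycle space, so the union of the paths would be a block.

*Step 2: find many links that start many short paths.* Take a maximal spanning forest of $G'$ and root its trees. Classify its links by depth modulo $K$, and delete the smallest class. This leaves a spanning forest $F$ with at most $n/K+j+1$ rooted trees, each of depth less than $K$.

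Call the links of $G'$ outside $F$ *chords*. An oriented chord is *rich* if it is the first arc of more than $M$ NB walks of length at most $r$ in $G'$. We claim that at least $\eta n$ chords have a rich orientation.

Suppose not, and delete all such chords. For large $n$, the resulting graph $G''$ has density at least $y$, so $\rho(G'')\ge b$.

Any $2K-1$ consecutive links of an NB walk include a chord. Starting at its first chord, cut a long NB walk of $G''$ into overlapping segments as follows. A segment runs from its initial chord to the last chord among the $r$ links beginning there, and that chord starts the next segment. Once at most $r$ links remain, they form the final segment.

Each segment but the last advances at least $r-2K$ steps. Given its first arc, each segment has at most $M$ possibilities. Hence $\rho(G'')\le M^{1/(r-2K)}<b$. This contradiction proves the claim.

*Step 3: choose common endpoints.* Fix one rich orientation for each chord that has one. By Step 1, the paths of length at most $r$ starting with it have at least $M/2^h$ distinct endpoints. A sample of $\lceil2^hn/M\rceil$ independent uniform nodes contains one of them with probability at least $1-1/e$.

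Consequently there is a set $S$ of nodes with

$$|S|=O(1+j/\lambda^2)=o(j/\ell)$$

such that at least $\eta n/2$ of these oriented chords $e$ start a path $P_e$ of length at most $r$ that ends in $S$. Call these chords *useful*.

*Step 4: collect independent paths.* Start with $H=\emptyset$ and perform $p=\lfloor j/(h\ell)\rfloor$ rounds, each adding at most $h\ell$ links. In every round, the number of useful chords outside $H$ is at least

$$\eta n/2-j\ge h(n/K+j+1)$$

for large $n$. So some tree of $F$ contains the tails of $h$ of them. For each of these $h$ chords $e$, let $Q_e$ be the sum over $\mathbb F_2$ of $P_e$ and the tree path from the root to the tail of $e$. Then $e\in Q_e$ and $|Q_e|\le\ell$. Add the links of these $h$ sets to $H$.

The chord $e$ lies in no set chosen in an earlier round. It also lies in no other set $Q_{e'}$ of its own round. If it did, $P_{e'}$ would return to the same tree after its first link. Together with a path in that tree, this would give a cycle of length at most $r+2K=\ell$.

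The $ph$ vectors $Q_e$ are therefore linearly independent. Their boundaries are supported on $S$ and at most $p$ roots. So the kernel of the boundary map on their span has dimension at least $ph-p-|S|$. This kernel lies in the cycle space of $H$, which proves (4). ∎

**Lemma 4.3.** *Fix $x>1$ and $\varepsilon>0$, and let $m=(x+o(1))n$ be an integer. For large $n$, there is a connected graph $G$ with $n$ nodes, $m$ links and a leaf such that $\nu_j(G)\le(\ln\beta(x)+\varepsilon)\sigma$.*

*Proof.* By Lemma 3.3, choose $y>x$, $b>\beta(y)$ and $\eta\in(0,1)$ with $(\ln b)/(1-\eta)<\ln\beta(x)+\varepsilon$. Fix a graph $B$ of density at least $y$ and a constant $C$ with $W_t(B)\le Cb^t$ for all $t$. Put

$$N=\lfloor(n-1)/|V(B)|\rfloor,\qquad\ell=(1-\eta)\lambda/\ln b.$$

Let $G_0$ be a random $N$-lift of $B$. That is, replace each node by $N$ copies, and each link by an independent uniform perfect matching between the corresponding copies.

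Call a subgraph *bad* if it is connected, has minimum degree at least two, and has $s$ links and $\mu$ independent cycles with $s\le\min(\ell\mu,2j)$. We show that the expected number of bad subgraphs is $o(n)$.

Explore a bad subgraph from one of its nodes, numbering nodes as they are discovered. Repeatedly take the earliest node that has an unexplored link, and walk along unexplored links until a previously discovered node is reached. The degree condition ensures that the walk can always continue. Each walk is NB and adds exactly one independent cycle, so there are $\mu$ walks.

Within $G_0$, the subgraph is determined by the following data:

- the first node, with at most $n$ choices;
- the nondecreasing sequence of numbers of the starting nodes, with at most $\binom{s+\mu}{\mu}$ choices;
- the lengths of the walks, with at most $\binom s\mu$ choices;
- their projections to $B$, with at most $C^\mu b^s$ choices.

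Given such data, expose the matchings along the walks. The last link of each walk must be newly exposed and must land on one of at most $s$ discovered nodes. Conditionally on the past, this has probability at most $s/(N-s)\le4j/N$.

Since $s\le\ell\mu$, each binomial coefficient above is at most $(e(\ell+1))^\mu$. Also $b^\ell j/N=O(e^{-\eta\lambda})$. So the expected number of bad subgraphs is at most

$$n\sum_{\mu\ge1}\ell\mu\Bigl(e^2(\ell+1)^2Cb^\ell\frac{4j}N\Bigr)^\mu=O\bigl(n\ell^3e^{-\eta\lambda}\bigr)=o(n).$$

Choose a lift with $o(n)$ bad subgraphs and delete one link from each. The resulting graph has no bad subgraph and has at least $(y-o(1))n>m$ links.

Let $H$ be a set of its links with $\operatorname{rk}(H)\le j$. If $|H|\le2j$, then no component of the 2-core of $H$ is bad. Summing over these components gives $\ell\nu(H)\le|H|\le j+\nu(H)$, so

$$\nu(H)\le j/(\ell-1).$$

The case $|H|>2j$ cannot occur, because a subset of $2j$ links would have $\nu\ge j$, contrary to this bound. Hence $\nu_j\le j/(\ell-1)\le(\ln\beta(x)+\varepsilon)\sigma$ for large $n$.

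Finally, join the components by bridges and attach the missing nodes as leaves. There is at least one missing node. Then delete links on cycles until exactly $m$ links remain. None of these operations increases $\nu_j$. ∎

The two lemmas give the announced Moore bound.

**Corollary 4.4.** *Fix $x>1$, and let $m=(x+o(1))n$ and $\ln n\ll j\ll n$. The minimum of $\nu_j(G)$ over graphs with $n$ nodes and $m$ links is*

$$\bigl(\ln\beta(x)+o(1)\bigr)\frac j{\ln(n/j)}.$$

*If $d=2x$ is an integer, this equals $(1+o(1))\,j/\log_{d-1}(n/j)$.*

*Proof of Theorem 4.1.* Since $j\ll n$, we have $T=(1+o(1))nc_D$ and $T/c_A=(x+o(1))n$. Fix $\varepsilon>0$ and put

$$m_\pm=T/c_A+j+(\ln\beta(x)\pm\varepsilon)\sigma.$$

*A payoff that $D$ can guarantee.* Let $D$ build the graph $G$ of Lemma 4.3, with $\lfloor m_+\rfloor-1$ links and with $\varepsilon/2$ in place of $\varepsilon$. By Lemma 3.1, $\phi(G)>T/c_A+1$ for large $n$. A fatal attack then pays $A$ at most

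$$\tau_R+T-c_A\phi(G)<\tau_R-c_A.$$

The right side is his payoff from cutting off a leaf. A nonfatal attack on two or more links also pays less than this. So he removes at most one link, and in every SPE

$$U_D\ge1-\tau_R-c_Dm_+=\tau-(x-1+o(1))nc_D.\tag{5}$$

Because $x<2$ and $\tau\ge1/2\ge T$, this exceeds both $\tau-(n-1)c_D$ and $0$ for large $n$. Situation 3 pays $D$ at most $\tau-(n-1)c_D$. Situation 4 pays at most $T-(n-1)c_D<0$, and Situation 5 pays at most $0$. Hence every SPE is in Situation 1 or 2.

*The matching bound.* Now let $G$ be an equilibrium network, with $m$ links. The adversary's payoff is at most $0$ in Situation 1 and at most $\tau_R$ in Situation 2. A smallest fatal attack cannot pay him more. Therefore $\phi(G)\ge(T+\tau_R)/c_A$ in Situation 1, and $\phi(G)\ge T/c_A$ in Situation 2.

In particular $m\ge(x-o(1))n$. Lemmas 3.1 and 4.2 give the lower bounds below, and (5) gives the upper bounds:

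$$m_-+\tau_R/c_A\le m\le m_++\tau_R/c_D\qquad\text{in Situation 1},$$
$$m_-\le m\le m_+\qquad\text{in Situation 2}.$$

Since $c_D>c_A$, both cases yield $U_D\le1-\tau_R-c_Dm_-$. In Situation 1, the two bounds also give $(c_D/c_A-1)\tau_R/c_D\le2\varepsilon\sigma$, so $m\le m_++O(\varepsilon\sigma)$. As $\varepsilon$ is arbitrary, both expansions follow. ∎

**Remark.** The conditions stated in [1, Section 4.2] exclude Situations 1 and 2 throughout the range of Theorem 4.1. The argument there subtracts the redundant links built at time $0$ from the number of links that $D$ will later repair. At the recovery stage, however, those costs are sunk. She will add up to $k$ links whatever she built initially.

### 4.2 Nonexistence of Closed Forms

We consider two classes of functions $\Phi(n,\tau,\tau_R,c_A,c_D)$.

A *floor formula* is a finite expression in the parameters and rational constants. It may use $+,-,\times,/$, floors, ceilings, and case distinctions that compare subexpressions. We set $a/0=0$. The payoffs given in [1] are floor formulas.

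An *exp-log formula* is a function $\mathbb R^5\to\mathbb R$ that is first-order definable, with real constants, in $(\mathbb R,+,\times,<,\exp)$. This class allows logarithms, real powers, case distinctions, solutions of equations, and suprema and limits over real variables.

Wilkie [15] proved that every definable subset of $\mathbb R$ in this structure is a finite union of points and intervals. It follows that every definable function of one variable is eventually monotone [16, Chapter 3]. Such a function therefore has a limit in $[-\infty,\infty]$ at $+\infty$.

For $x\in(1,2)$ and $q\ge2$, let $\Gamma(x,q,n)$ be the game on $n$ nodes with

$$\tau=\frac12,\qquad\tau_R=\frac14,\qquad c_D=\frac1{4n(1-1/q)},\qquad c_A=\frac{c_D}x.$$

These games satisfy the standing assumptions $c_A<1-\tau$ and $c_D<1/(n-1)$ of [1].

**Theorem 4.5.** *Let $\Phi$ be a floor formula or an exp-log formula. Then there are a rational $x\in(1,2)$, an integer $q\ge2$ and a constant $\delta>0$ such that, for infinitely many $n$, every SPE of $\Gamma(x,q,n)$ satisfies $|U_D-\Phi|\ge\delta$. For a floor formula, one can take $x=3/2$.*

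*Proof.* Say that $\Phi$ is *accurate at $x$* if, for each integer $q\ge2$, one can choose SPEs of $\Gamma(x,q,n)$ with $U_D-\Phi\to0$ as $n\to\infty$. We must show that accuracy fails at some rational $x$.

In $\Gamma(x,q,n)$ we have $j=\lfloor n/q\rfloor-1$. If $q\to\infty$ and $n/(q\ln n)\to\infty$, Theorem 4.1 gives

$$4U_D=3-x-\frac1{q-1}-\frac{\ln\beta(x)+o(1)}{q\ln q}.\tag{6}$$

Define

$$\Delta(x,q,n)=3-x-\frac1{q-1}-4\Phi,$$

with $\Phi$ evaluated at the parameters of $\Gamma(x,q,n)$. Suppose $\Phi$ is accurate at $x$. Choose $N_x(q)$ so that all integers $n\ge N_x(q)$ satisfy $|U_D-\Phi|\le q^{-2}$ and $n/(q\ln n)\ge q$. By (6),

$$q\ln q\cdot\Delta(x,q,n)\to\ln\beta(x)\quad\text{along integers }q\to\infty,\ n\ge N_x(q).\tag{7}$$

***Case 1: floor formulas.*** Suppose $\Phi$ is accurate at $x=3/2$. For $i\ge2$, put $q_i=i!$ and $n_i=a_i!$, where $a_i$ is an integer with $a_i\ge\max(N_x(q_i),q_i^i)$. Then $n_i$ outgrows every fixed power of $q_i$. Hence each nonzero rational function $R\in\mathbb Q(q,n)$ satisfies

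$$R(q_i,n_i)\sim Cq_i^un_i^v\quad\text{for some }C\ne0\text{ and }u,v\in\mathbb Z.\tag{8}$$

In particular, its sign is eventually constant.

We claim that each subexpression of $\Phi$ agrees, for large $i$, with a fixed element of $\mathbb Q(q,n)$. This holds for the inputs and constants. By (8), it is preserved by arithmetic and case distinctions. Ceilings reduce to floors, so it remains to consider $\lfloor R\rfloor$.

Polynomial division, first in $n$ and then in $q$, gives

$$R=n\frac{P(q,n)}{Q(q)}+qP_0(q)+c+R_0(q,n).$$

Here $P$ and $Q\ne0$ are integer polynomials, $P_0\in\mathbb Q[q]$, $c\in\mathbb Q$, and $R_0$ is a rational function with $R_0(q_i,n_i)\to0$.

For large $i$ we have $0<|Q(q_i)|\le a_i$, so $Q(q_i)$ divides $n_i$. Also, $q_i$ is divisible by the denominators of the coefficients of $P_0$. The first two terms are therefore integers. Since $R_0$ tends to zero with eventually constant sign, $\lfloor c+R_0\rfloor$ is eventually constant. This proves the claim.

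Thus $\Delta(3/2,q_i,n_i)$ is eventually zero or has the form (8). After multiplication by $q_i\ln q_i$, it tends to $0$ or $\pm\infty$. But (7) says that it tends to $\ln\beta(3/2)=\ln2$, a contradiction.

***Case 2: exp-log formulas.*** Suppose $\Phi$ is accurate at every rational $x\in(1,2)$. Regard $x,q,n$ as real variables and define

$$\Psi(x,q)=\lim_{n\to\infty}\Delta(x,q,n),\qquad\psi(x)=\lim_{q\to\infty}q\ln q\cdot\Psi(x,q),$$

replacing infinite limits by $0$. These limits exist by eventual monotonicity, and both functions are definable.

For rational $x$ and integer $q$, the first limit is finite, because equilibrium payoffs of $D$ lie in $[0,1]$. Both limits may be computed along the integers. So (7) gives $\psi(x)=\ln\beta(x)$ for every rational $x\in(1,2)$.

Consider the definable set

$$Z=\{x\in(1,2):\psi(x)=(1-1/x)\ln8\}.$$

By Lemma 3.2, its rational points are exactly the numbers $3L/(3L-1)$ with $L\ge1$. So $Z$ is infinite and contains no interval. This contradicts Wilkie's theorem. ∎

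**Remark.** The constant $\delta$ depends on $\Phi$, so the theorem does not rule out approximation within a prescribed tolerance. It also does not cover formulas that combine floors with exponentiation. That language is of a different nature. Mazzanti [17] showed that integer arithmetic with division and exponentiation expresses every Kalmár elementary function, so such a formula can encode exhaustive search over networks.

## 5 Case Studies

We illustrate the results with the games $\Gamma(x,q,n)$. The attack comes halfway through the horizon, and recovery takes a quarter of it. The designer is willing to rebuild all but about a fraction $1/q$ of a spanning tree.

Let $n\to\infty$ and then $q\to\infty$. The formulas of [1] predict a tree that is destroyed and abandoned, with payoff tending to $1/4$. By Theorem 4.1, the designer instead builds about $xn$ links and deters every fatal attack. Her payoff tends to $(3-x)/4$. Table 2 gives this limit and the coefficient $\ln\beta(x)$ in (6), computed from Lemma 3.2.

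| $x=c_D/c_A$ | Limit of $U_D$ | $\beta(x)$ | $\ln\beta(x)$ | $(1-1/x)\ln8$ |
|---|---|---|---|---|
| $3/2$ | $3/8$ | $2$ | $0.693$ | $0.693$ |
| $4/3$ | $5/12$ | real root of $b^3=b^2+2$ | $0.528$ | $0.520$ |
| $5/4$ | $7/16$ | real root of $b^3=b+2$ | $0.420$ | $0.416$ |
| $6/5$ | $9/20$ | $\sqrt2$ | $0.347$ | $0.347$ |

*Table 2: Limiting payoffs and logarithmic coefficients.*

For example, at $x=3/2$,

$$U_D=\frac38-\frac1{4(q-1)}-\frac{1+o(1)}{4q\log_2q}.$$

A corrected floor formula could capture the first two terms, but none captures the third. An exp-log formula can capture the third term at this cost ratio, but not at all ratios at once. If Table 2 is continued through $x=s/(s-1)$, its last two columns are equal in exactly every third row.

## 6 Conclusion

Neither floor formulas nor exp-log formulas give the designer's equilibrium payoff in the protection and recovery game, even up to an error that vanishes for large networks. The obstruction is a logarithmic term, which we identified for $\tau\ge1/2$, limiting cost ratios in $(1,2)$ and $\ln n\ll j\ll n$. Its coefficient comes from a sharp bound on the number of cycles carried by small sets of links.

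We have not determined the limiting payoff when $j/n$ tends to a positive constant. The range $j=O(\ln n)$ also remains open. There the problem meets the classical girth problem, since $\nu_j(G)=0$ exactly when $G$ has girth greater than $j+1$.
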